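# Approximating the Distance to Invariance: Beyond the Factor of Two

Claude

*Autonomous unpublished manuscript*

The worst-case distance to invariance, $\sup_{g\in G}D(\mu,g\mu)$, measures how strongly a distribution violates a symmetry. Soleymani, Tahmasebi, Jegelka and Jaillet approximate it within a factor of $4$ by averaging over the group, and a known inequality for homogeneous metric spaces lowers this to $2$. We go below $2$. For the Wasserstein distances $W_p$, $1\le p\le2$, a concave program gives the factor $1+\epsilon$ in polynomial time for rotations, permutations and sign-flips, whenever the effective dimension of the $n$ data points is at least $C\epsilon^{-3}\log n$. For rotations, we obtain $1+\epsilon$ on all inputs in quasi-polynomial time. For sign-flips, beating $2$ is NP-hard at effective dimension $\frac12\log_2n$. For the Maximum Mean Discrepancy (MMD) and connected groups, the sharp constant in the averaging inequality is $\pi/2$. Finally, for Gaussian and other radial kernels, $\sqrt2$ is the optimal polynomial-time factor for all three kinds of symmetry, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

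## 1. Introduction

Symmetry is among the most useful assumptions one can make about data, and it rarely holds exactly. Before relying on it, one would like to know how badly it fails and which transformation is responsible.

Let a compact group $G$ act on a space $\mathcal X$, and let $D$ be a metric on probability measures that is preserved by $G$. Write
$$\Delta(g):=D(\mu,g\mu),\qquad \Delta^\star:=\sup_{g\in G}\Delta(g).$$
We study the following problem.

**Input:** A probability measure $\mu$ with at most $n$ atoms, such as an empirical measure, a group $G$, and a metric $D$.
**Output:** An *$\alpha$-approximation*, that is, a number $v$ with $v\le\Delta^\star\le\alpha v$.

The main theorem of Soleymani et al. [1, Theorem 3] states that, for Haar-distributed $g$,
$$\mathbb E_g[\Delta(g)]\le\Delta^\star\le4\,\mathbb E_g[\Delta(g)].\tag{1}$$
By Herman and Pakianathan [2], the mean distance in a compact homogeneous metric space is at least half the diameter. Applied to the orbit of $\mu$, this replaces $4$ by $2$. The factor to beat is therefore $2$.

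**Theorem 1** (Informal version of Theorems 3 and 4)**.** *Let $D=W_p$ on $\mathbb R^d$ with $1\le p\le2$, and let $G$ be the group of rotations, permutations or sign-flips. If the effective dimension is at least $C\epsilon^{-3}\log n$, then the value $\Gamma$ of an explicit concave program satisfies*
$$\Delta^\star\le\Gamma\le(1+\epsilon)\Delta^\star,$$
*and an element $\hat g$ with $\Delta^\star\le(1+\epsilon)\Delta(\hat g)$ can be found in polynomial time. For rotations, such an element can be found for every input in quasi-polynomial time.*

**General recipe.** The transport cost between $\mu$ and $g\mu$ extends to a concave function of the matrix $g$. We maximize it over a convex set containing $G$. We then round the maximizer to a random group element that nearly preserves all $n^2$ relevant inner products. The Haar measure in (1) is thus replaced by a distribution adapted to the data.

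Sections 2 and 3 cover earlier work and notation. Section 4 states the results, including lower bounds and the sharp form of (1) for kernels. Section 5 gives the algorithm, and Sections 6 and 7 discuss consequences. All proofs are in the appendices.

## 2. Related Work

Chiu and Bloem-Reddy [3] test invariance by comparing a measure with its group average. Soleymani et al. [1] prove (1), and show that exact maximization is hard for a specially constructed pseudometric. The abstract of [4] announces constant-factor guarantees for several standard discrepancies. The factor $2$ follows from [2], and a similar argument is used for covering radii by Guruswami et al. [5]. Barvinok [6] approximates maxima on orbits by higher moments.

Alvarez-Melis et al. [7] and Pal et al. [8] *minimize* transport costs over transformations, whereas we maximize them. Paty and Cuturi [9] use a concave max–min relaxation for transport on subspaces. Ramachandran et al. [10] prove exact convexity of certain linear images of $SO(d)$. Our rounding gives an approximate statement of this kind for exponentially many rank-one functionals, and one of its steps is a randomized form of the classical dilation of a contraction. For sign-flips we use independent rounding [11]. For permutations we adapt the merging and cycle-breaking scheme of Arora et al. [12].

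Maximum-weight problems in permutation groups given by generators are known to be NP-hard [13]. Our lower bounds start from Håstad's theorem [14], of which the bound $2$ is a fairly direct consequence. The kernel bound must also control every orthogonal matrix. For this we use random signs, in the spirit of the robust asymmetry of random hypergraphs in O'Donnell et al. [15]. To our knowledge, Theorems 2–5 are new.

## 3. Background

The compact group $G$ acts continuously on a complete metric space, and $g\mu$ is the push-forward of $\mu$. The metric $D$ is *shift-invariant*, meaning $D(g\mu,g\nu)=D(\mu,\nu)$, and $\Delta$ is assumed measurable. The *standard groups* on $\mathbb R^d$, $d\ge2$, are $SO(d)$, $O(d)$, the permutation matrices $P_d$, and the diagonal sign matrices $F_d$.

The distance $W_p$ uses the Euclidean norm, and TV denotes total variation. Kernels $K$ are bounded, continuous and positive semidefinite, with $K(gx,gy)=K(x,y)$. If $\mathcal H$ is the associated Hilbert space and $\mu_{\mathcal H}=\mathbb E_{x\sim\mu}K(\cdot,x)$, then $\mathrm{MMD}(\mu,\nu)=\|\mu_{\mathcal H}-\nu_{\mathcal H}\|$. We call $K$ *radial* if
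$$K(x,y)=\int e^{-u\|x-y\|^2}\,d\varrho(u)$$
for a fixed probability measure $\varrho$ on $(0,\infty)$ with $\int u^a\,d\varrho<\infty$ for some $a\in(0,1]$. Gaussian, Laplace and Matérn kernels are examples.

The letters $c,C$ denote positive absolute constants, and $n\ge2$. Running times of our algorithms count real arithmetic operations, with Gaussian sampling and singular value decompositions as polynomial-cost primitives. The lower bounds concern rational inputs in the Turing model.

We record the baseline. Its moment inequalities are not new: the case $q=1$ is [2], and the case $q=2$ follows at once from the identity $\mathbb E\Delta^2=2\|\mu_{\mathcal H}-\mathbb E_g(g\mu)_{\mathcal H}\|^2$ in [1].

**Proposition 1** (Haar sampling)**.** *Let $q=1$ for a general shift-invariant metric, and $q=2$ for MMD. Then*
$$(\Delta^\star)^q\le2\,\mathbb E_g[\Delta(g)^q],\qquad \mathbb P_g\big(\Delta(g)\ge2^{-1/q}\Delta^\star\big)\ge\tfrac14.$$

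The proof is in Appendix A.1. Thus a constant number of Haar samples gives the factor $2$ in general, and $\sqrt2$ for MMD.

## 4. Main Results

We first show that neither baseline factor can be improved in general.

**Theorem 2** (Tight inapproximability)**.** *Fix $\epsilon>0$.*

1. *For $G=F_d$ and $D\in\{W_1,\mathrm{TV}\}$, computing a $(2-\epsilon)$-approximation is NP-hard. This holds even if every atom satisfies $\|x\|_2^2/\|x\|_\infty^2\ge\frac12\log_2n$.*
2. *Fix a radial kernel and any one of the four families of standard groups. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm computes a $(\sqrt2-\epsilon)$-approximation for $D=\mathrm{MMD}$ with probability at least $2/3$.*

The proof is in Appendix B.1.

To state the positive result, we associate a convex set $\mathcal C_G\supseteq G$ with each standard group:

- for $SO(d)$ and $O(d)$, the matrices of operator norm at most one;
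- for $P_d$, the doubly stochastic matrices;
- for $F_d$, the diagonal matrices with entries in $[-1,1]$.

Let $\Pi=\mathbf 1\mathbf 1^{\mathsf T}/d$ for $P_d$ and $\Pi=0$ otherwise. Put $\tilde x=x-\Pi x$.

**Definition 1** (Relaxed distance to invariance)**.** For $\mu=\sum_{i=1}^n\mu_i\delta_{x_i}$, $p\in[1,2]$ and $A\in\mathcal C_G$, set
$$c_A(x,y):=\|x\|^2+\|y\|^2-2\langle x,Ay\rangle,\qquad \Phi(A):=\min_\gamma\sum_{i,j}\gamma_{ij}\,c_A(x_i,x_j)^{p/2},$$
where $\gamma$ ranges over couplings of $(\mu_i)$ with itself. Let $\Gamma:=\max_{A\in\mathcal C_G}\Phi(A)^{1/p}$.

The function $c_A$ is nonnegative and affine in $A$, so $\Phi$ is concave. For $g\in G$ we have $\Phi(g)=W_p(\mu,g\mu)^p$. We exclude the trivial case in which every $\tilde x_i$ vanishes.

**Definition 2** (Effective dimension)**.** For $SO(d)$ and $O(d)$, let $d_{\rm eff}:=d$. For $P_d$ and $F_d$, let
$$d_{\rm eff}:=\min_{i:\,\tilde x_i\ne0}\|\tilde x_i\|_2^2/\|\tilde x_i\|_\infty^2.$$

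**Theorem 3** (Near-exact approximation)**.** *Let $G$ be a standard group, $D=W_p$ with $p\in[1,2]$, and $\epsilon\in(0,1)$. Suppose that $d_{\rm eff}\ge C\epsilon^{-3}\log n$. In time $\mathrm{poly}(n,d,1/\epsilon)$, Algorithm 1 computes a deterministic number $v$ with*
$$v\le\sup_{g\in G}W_p(\mu,g\mu)\le\Gamma\le(1+\epsilon)v,$$
*and a random $\hat g\in G$ such that $W_p(\mu,\hat g\mu)\ge v$ with probability at least $1-1/n$.*

The proof is in Appendix B.2. By Theorem 2, the order $\log n$ in the hypothesis is optimal for sign-flips and $W_1$, unless $\mathrm P=\mathrm{NP}$. For rotations, the hypothesis can be removed at a quasi-polynomial cost.

**Theorem 4** (Rotations in every dimension)**.** *Let $G\in\{SO(d),O(d)\}$, $p\in[1,2]$ and $\epsilon\in(0,1)$. For every $\mu$ with at most $n$ atoms, one can find $\hat g\in G$ in time $\mathrm{poly}(d)\,n^{O_\epsilon(\log n)}$ such that, with probability at least $1-1/n$,*
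$$\sup_{g\in G}W_p(\mu,g\mu)\le(1+\epsilon)\,W_p(\mu,\hat g\mu).$$

The proof is in Appendix B.3. Our last result improves inequality (1) itself, for arbitrary probability measures.

**Theorem 5** (Sharp averaging for connected groups)**.** *If $G$ is compact and connected and $D=\mathrm{MMD}$, then*
$$\Delta^\star\le\frac\pi2\,\mathbb E_g[\Delta(g)],$$
*and the constant is attained for $SO(2)$. Moreover, for any compact $G$ whose nontrivial real irreducible representations all have dimension at least $m$,*
$$\Delta^\star\le\sqrt{2+2/m}\;\mathbb E_g[\Delta(g)].$$

The proof is in Appendix B.4. For $SO(d)$ with $d\ge5$, one can take $m=d$.

## 5. Approximation via Relaxation and Rounding

The main tool for Theorem 3 is the following proposition.

**Proposition 2** (Rounding to a group element)**.** *There is an absolute constant $C_0\ge1$ with the following property. Let $G$ be a standard group, $A\in\mathcal C_G$, $t\ge1$ and $27t\le m\le d$, with $m=d$ for $SO(d)$ and $O(d)$. In time $\mathrm{poly}(d)$ one can sample $g\in G$ such that*
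$$\mathbb P\Big(|\langle x,(g-A)y\rangle|>C_0(t/m)^{1/3}\Big)\le C_0e^{-t}$$
*for every pair of unit vectors $x,y$. For $P_d$ and $F_d$, the vectors are required to satisfy $\|x\|_\infty^2,\|y\|_\infty^2\le1/m$.*

The proof is in Appendix A.2. Before rounding, we shrink the matrix slightly toward $\Pi$. This turns the additive rounding error into a multiplicative error in every transport cost.

**Algorithm 1** Approximating the distance to invariance

**Input:** $\mu$, $G$, $p$ and $\epsilon$.

1. Set $\eta=\epsilon/4$ and $S(A)=(1-\eta)A+\eta\Pi$.
2. Starting from $\Pi$, run $\lceil4d\eta^{-3}\rceil$ steps of projected supergradient ascent for $\Phi$ on $S(\mathcal C_G)$. Let $\hat A$ be the average iterate.
3. Round $S(\hat A)$ to $\hat g$ by Proposition 2, with $m=d_{\rm eff}$ and $t=\log(C_0n^3)$.
4. **Return** $v=\sqrt{1-\eta}\,\Phi(\hat A)^{1/p}$ and $\hat g$.

## 6. Examples and Applications

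### 6.1. Dense Data

Suppose that the largest entry of each $\tilde x_i$, in absolute value, is at most a constant times its root-mean-square entry. Then $d_{\rm eff}\ge cd$, and Theorem 3 applies to every standard group with as many as $e^{c\epsilon^3d}$ atoms.

Haar sampling does not suffice here. Let $d$ be even and $\mu=\delta_x$, where $x$ has entries $\pm d^{-1/2}$ summing to zero. Then $\Delta^\star=2$ for every standard group, while $\Delta(g)$ concentrates at $\sqrt2$.

### 6.2. Tolerant Testing of Invariance

For any $\mu$ and $\hat\mu$, the triangle inequality and shift-invariance give
$$|\Delta^\star(\mu)-\Delta^\star(\hat\mu)|\le2D(\mu,\hat\mu).\tag{2}$$
Suppose that the empirical measure $\hat\mu$ is within distance $r$ of $\mu$. An $\alpha$-approximation for $\hat\mu$ then distinguishes $\Delta^\star(\mu)\le a$ from $\Delta^\star(\mu)>\alpha a+2(1+\alpha)r$. So $\alpha$ is the gap that remains as the sampling error vanishes. For rotations and $W_p$, Theorem 4 reduces this gap to $1+\epsilon$. We do not improve the sampling error $r$, which can be large in high dimension.

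## 7. Wasserstein vs. MMD: A Discussion and Comparison

| Setting | [1] | Baseline | This paper |
|---|---|---|---|
| $W_p$, standard groups, $d_{\rm eff}\ge C\epsilon^{-3}\log n$ | $4$ | $2$ | $1+\epsilon$, polynomial time |
| $W_p$, rotations, all inputs | $4$ | $2$ | $1+\epsilon$, quasi-polynomial time |
| Constant in (1), MMD, connected groups | $4$ | $2$ | $\pi/2$, sharp |
| $W_1$ or TV, sign-flips | $4$ | $2$ | $2$ is optimal |
| Radial MMD, standard groups | $4$ | $\sqrt2$ | $\sqrt2$ is optimal |

Although MMD is cheaper to evaluate, it is harder to maximize over rotations. A squared Euclidean cost is affine in $g$, which makes the transport objective concave. A radial kernel instead compares moment tensors of all orders, and the sixth-order tensor can already encode parity constraints.

## 8. Conclusion

The factor $2$ is optimal for a method that must handle every shift-invariant metric. For Wasserstein distances, relaxation and rounding reduce it to $1+\epsilon$ in the settings above. For radial kernels and the standard groups, the threshold is $\sqrt2$. We leave open whether Theorem 4 can be made polynomial-time, and what the optimal Wasserstein factor is for permutations of sparse data.

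## A. Proofs

### A.1. Proof of Proposition 1

Any four points satisfy Enflo's roundness inequality [16],
$$D_{13}^q+D_{24}^q\le D_{12}^q+D_{23}^q+D_{34}^q+D_{41}^q.$$
For $q=1$, each diagonal is at most half the perimeter. For $q=2$ and vectors $v_i$ in a Hilbert space, the two sides differ by $\|v_1-v_2+v_3-v_4\|^2$.

Apply this to $\mu,g\mu,h\mu,gh\mu$, where $h\in G$ is fixed:
$$2\Delta(h)^q\le\Delta(g)^q+\Delta(h^{-1}g)^q+\Delta(h^{-1}gh)^q+\Delta(gh)^q.$$
All four arguments on the right are Haar-distributed, so $\Delta(h)^q\le2\mathbb E\Delta^q$. Also, one of the four terms is always at least $\Delta(h)^q/2$, so $\mathbb P(\Delta(g)^q\ge\Delta(h)^q/2)\ge1/4$. Now let $\Delta(h)$ increase to $\Delta^\star$. ∎

### A.2. Proof of Proposition 2

**Sign-flips.** Choose independent signs $g_{ii}$ with means $A_{ii}$. Since $\sum_ix_i^2y_i^2\le1/m$, Hoeffding's inequality bounds the error by $\sqrt{2t/m}$ with probability at least $1-2e^{-t}$.

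**Rotations.** We construct $g\in SO(d)$, which also covers $O(d)$. We use three standard facts [17, Section 2.7, Theorems 3.4.6 and 5.1.4]. Let $V$ be a subspace of dimension $r$, let $w$ be uniform on its unit sphere, and let $\|x\|,\|y\|\le1$.

- (F1) $|\langle x,w\rangle|\le C\sqrt{t/r}$ with probability at least $1-2e^{-t}$.
- (F2) The variable $Z=\langle x,w\rangle\langle w,y\rangle$ satisfies $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{C\lambda^2/r^2}$ for $|\lambda|\le cr$.
- (F3) The projection of $x$ onto a uniformly random $k$-dimensional subspace of $V$ has squared norm at most $Ck/r$ with probability at least $1-2e^{-k}$.

Take a polar decomposition $A=U\Sigma$ with $U\in O(d)$. Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $0\le\sigma_1\le\dots\le\sigma_d\le1$. Let $E_j$ be the projection onto $V_j=\mathrm{span}(e_1,\dots,e_j)$. Set $k=\lceil t^{1/3}d^{2/3}\rceil$, so that $9t\le k\le d/2$.

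*Step 1: factor $\Sigma$ approximately.* Put $\sigma_j'=\max(\sigma_j,1/k)$. Start with $a=1$ and an empty list, and run stages $j=d,d-1,\dots,k$. In stage $j$, as long as $a>\sigma'_j$, append $j$ to the list and multiply $a$ by $1-2/j$. Let $\alpha_j>0$ be the value of $a$ after stage $j$.

This gives a list $k_1\ge\dots\ge k_T\ge k$ with $T\le1+\frac d2\log k$. Every step up to the end of stage $j$ starts above $\sigma_j'$ and lowers $a$ by at most $2/k$. Hence $\sigma'_j-2/k\le\alpha_j\le\sigma_j'$, and so $|\alpha_j-\sigma_j|\le2/k$.

Let $M_s=I-(2/k_s)E_{k_s}$ and $M=M_1\cdots M_T$. Then $Me_j=\alpha_{\max(j,k)}e_j$. Define $\Lambda e_j=\tau_je_j$, where $\tau_j=\min(1,\sigma_j/\alpha_k)$ for $j\le k$ and $\tau_j=1$ otherwise. For $j\le k$, the $j$th eigenvalue of $M\Lambda$ is $\min(\alpha_k,\sigma_j)$, and $\sigma_j\le\alpha_k+2/k$. Therefore
$$\|M\Lambda-\Sigma\|_{\rm op}\le2/k.\tag{3}$$

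*Step 2: imitate $M$ by reflections.* Choose independent uniform unit vectors $w_s\in V_{k_s}$. Let $R_s=I-2w_sw_s^{\mathsf T}$ and $R=R_1\cdots R_T$. Then $\mathbb ER_s=M_s$, and
$$R-M=\sum_{s}M_1\cdots M_{s-1}(R_s-M_s)R_{s+1}\cdots R_T.$$
The range of $R_s-M_s$ lies in $V_{k_s}$. On that subspace, $M_1\cdots M_{s-1}$ is multiplication by $a_{s-1}:=\prod_{i<s}(1-2/k_i)$. Thus $\langle x,(R-M)y\rangle=\sum_sX_s$, where
$$X_s=a_{s-1}\big\langle x,(R_s-M_s)R_{s+1}\cdots R_Ty\big\rangle.$$

Let $\beta_s=2a_{s-1}/k_s=a_{s-1}-a_s$. Then $\sum_s\beta_s\le1$ and $\beta_s\le2/k$, so $\sum_s\beta_s^2\le2/k$. By (F2),
$$\mathbb E[e^{\lambda X_s}\mid w_{s+1},\dots,w_T]\le e^{C\lambda^2\beta_s^2}\qquad(|\lambda|\le ck).$$
Integrating over $w_1,w_2,\dots$ in turn gives $\mathbb Ee^{\lambda\sum X_s}\le e^{C\lambda^2/k}$. Take $\lambda=\pm c\sqrt{tk}$, which is allowed because $t\le k$. With probability at least $1-2e^{-t}$,
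$$|\langle x,(R-M)y\rangle|\le C\sqrt{t/k}.\tag{4}$$

*Step 3: imitate $\Lambda$ by a dilation.* Independently, choose a uniform orthonormal frame $z_1,\dots,z_k$ in $V_k^\perp$, a space of dimension at least $d/2$. The vectors
$$v_j=\sqrt{(1-\tau_j)/2}\;e_j+\sqrt{(1+\tau_j)/2}\;z_j\qquad(j\le k)$$
are orthonormal. Hence $Q=I-2\sum_jv_jv_j^{\mathsf T}$ is orthogonal, and
$$Q-\Lambda=-\sum_{j\le k}\sqrt{1-\tau_j^2}\,(e_jz_j^{\mathsf T}+z_je_j^{\mathsf T})-\sum_{j\le k}(1+\tau_j)z_jz_j^{\mathsf T}.$$
The vector $\sum_j\sqrt{1-\tau_j^2}\langle x,e_j\rangle z_j$ has a fixed length at most one and a uniform direction in $V_k^\perp$. The same holds with $y$ in place of $x$, so (F1) controls the first sum. The second contributes at most $\sum_j(\langle x,z_j\rangle^2+\langle y,z_j\rangle^2)$, which (F3) controls. With probability at least $1-8e^{-t}$,
$$|\langle x,(Q-\Lambda)y\rangle|\le C\big(\sqrt{t/d}+k/d\big).\tag{5}$$

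*Step 4: correct the determinant.* Let $H=I$ if $\det(URQ)=(-1)^{T+k}\det U$ equals $1$. Otherwise let $H=I-2ww^{\mathsf T}$ for an independent uniform unit vector $w\in\mathbb R^d$. By (F1), $|\langle x,(H-I)y\rangle|\le Ct/d$ with probability at least $1-4e^{-t}$.

Set $g=URQH\in SO(d)$. Then
$$U^{\mathsf T}(g-A)=RQ(H-I)+R(Q-\Lambda)+(R-M)\Lambda+(M\Lambda-\Sigma).$$
Our estimates hold for any fixed vectors of norm at most one, and $R,Q,H$ are independent. We may therefore apply them to each term conditionally on the other matrices. With probability at least $1-14e^{-t}$, the total error is at most $C(\sqrt{t/k}+k/d)\le3C(t/d)^{1/3}$.

**Permutations.** Write $Y(\pi)=\sum_ix_iy_{\pi(i)}$ for the bilinear form of a permutation.

*Step 1: merge two permutations.* Given $\pi,\rho$ and an integer $\ell\ge1$, we construct a random permutation $\omega$, without reference to $x,y$, such that $X=Y(\omega)-\frac12(Y(\pi)+Y(\rho))$ satisfies
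$$\mathbb Ee^{\lambda X}\le\exp\big(2\lambda^2\ell/m+2|\lambda|/\ell\big)\qquad(|\lambda|\le m).\tag{6}$$
By relabeling the coordinates of $y$, assume $\pi=\mathrm{id}$.

Divide each cycle of $\rho$ of length at least $2\ell$ into consecutive blocks with lengths in $[\ell,2\ell)$. Choose one uniform cut point in each block, independently, and call the set of cut points $B$. If $b'$ is the cut point preceding $b$ on its cycle, set $\rho'(b)=\rho(b')$. Outside $B$, set $\rho'=\rho$.

All cycles of the permutation $\rho'$ have length less than $4\ell$. Since $\rho'(B)=\rho(B)$,
$$|Y(\rho')-Y(\rho)|\le Z:=\sum_{i\in B}(x_i^2+y_{\rho(i)}^2).$$
Here $Z$ is a sum of independent variables in $[0,2/m]$, and $\mathbb EZ\le2/\ell$. Using $e^u\le1+2u$ on $[0,1]$, we get $\mathbb Ee^{|\lambda|Z/2}\le e^{2|\lambda|/\ell}$.

On each cycle $O$ of $\rho'$, let $\omega$ equal the identity or $\rho'$, according to an independent fair coin. Given $B$, the difference $Y(\omega)-\frac12(Y(\mathrm{id})+Y(\rho'))$ is a sum of independent signs with coefficients bounded by $\|x_O\|\|y_O\|$. The squares of these coefficients sum to at most $4\ell/m$. Its conditional moment generating function is thus at most $e^{2\lambda^2\ell/m}$, which proves (6).

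*Step 2: merge along a tree.* Compute a Birkhoff decomposition of $A$ as a convex combination of permutation matrices. Draw $2^r\in[d,2d)$ independent permutations from it. Put $L=(m/t)^{1/3}$. For $j=r-1,\dots,0$, pair up the current permutations and merge each pair independently with $\ell_j=\lceil L2^{j/2}\rceil$. This leaves $2^j$ permutations. Let $g$ be the last one.

Let $\bar Y_j$ be the average of $Y$ at level $j$. By Hoeffding's lemma, the log moment generating function of $\bar Y_r-\langle x,Ay\rangle$ is at most $\lambda^2/(2m)$. By (6), that of $\bar Y_j-\bar Y_{j+1}$, given the earlier levels, is at most $2\lambda^2\ell_j2^{-j}/m+2|\lambda|/\ell_j$. Summing the geometric series gives
$$\log\mathbb Ee^{\lambda\langle x,(g-A)y\rangle}\le C\big(\lambda^2L/m+|\lambda|/L\big)\qquad(|\lambda|\le m).$$
For $|\lambda|=tL\le m$, the right side is $2Ct$. Markov's inequality bounds the error by $(2C+1)/L$ with probability at least $1-2e^{-t}$. ∎

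## B. Proofs of Main Results

### B.1. Proof of Theorem 2

For $z\in\{\pm1\}^N$ and $e\subseteq[N]$, write $\chi_e(z)=\prod_{i\in e}z_i$.

**Lemma B.1.** *Given a list of six-element subsets of $[N]$, called edges, let $\Psi$ be the average of $\chi_e$ over the list. For every $\eta>0$, it is NP-hard to distinguish*
$$\text{YES: }\min_z\Psi(z)\le-1+\eta\qquad\text{from}\qquad\text{NO: }\min_z\Psi(z)\ge-\eta.$$

*Proof.* Consider systems of equations $\chi_e(z)=b_e$ with $|e|=3$. Håstad [14] proved that, for every small $\delta>0$, it is NP-hard to distinguish systems in which a fraction $1-\delta$ can be satisfied from those in which at most $1/2+\delta$ can. Let $\Theta$ be the average of $b_e\chi_e$. In the first case $\max\Theta\ge1-2\delta$. In the second case $|\Theta|\le2\delta$ everywhere, because $\Theta$ is odd.

Add a copy of the system on fresh variables, with all $b_e$ negated. Then take $\lceil1/\delta\rceil$ disjoint copies of the result. Both cases are preserved, and now half of the $b_e$ equal $1$. Let $\alpha_\pm$ be the average of $\chi_e$ over the equations with $b_e=\pm1$, so that $\Theta=(\alpha_+-\alpha_-)/2$.

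In the first case, some $z$ has $\alpha_+,-\alpha_-\ge1-4\delta$, and hence $\alpha_+\alpha_-\le-1+8\delta$. In the second case, $\alpha_+\alpha_-\ge-\Theta^2\ge-4\delta^2$ everywhere.

The product $\alpha_+\alpha_-$ is an average of terms $\chi_e\chi_{e'}$. At most a fraction $\delta$ of the pairs $e,e'$ intersect, and discarding them changes the average by at most $2\delta$. List the unions $e\cup e'$ of the remaining pairs, and take $\delta\le\eta/10$. ∎

**Part 1.** Suppose there are $M$ edges, and let $k=\lceil\log_2M\rceil$. Use one coordinate for each vertex, two private coordinates for each edge, and $k$ common coordinates. Let $\Omega_e^\pm$ consist of the vectors that

- have entries in $\{-1,1\}$ on the vertices of $e$, its private coordinates and the common coordinates;
- vanish elsewhere; and
- have product $\pm1$ over the vertices of $e$.

Let $\mu$ be uniform on $\bigcup_e\Omega_e^+$. Then $n=M2^{7+k}$, and each atom satisfies $\|x\|_2^2/\|x\|_\infty^2=8+k\ge\frac12\log_2n$.

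A sign-flip $g$ with vertex signs $z$ maps $\Omega_e^+$ onto $\Omega_e^{\chi_e(z)}$. Hence $\mathrm{TV}(\mu,g\mu)=(1-\Psi(z))/2$. Distinct points of $\bigcup_e(\Omega_e^+\cup\Omega_e^-)$ are at distance at least $2$, and flipping one vertex coordinate matches $\Omega_e^+$ to $\Omega_e^-$ at distance exactly $2$. Therefore
$$W_1(\mu,g\mu)=2\,\mathrm{TV}(\mu,g\mu)=1-\Psi(z).$$
The maximum is at least $2-\eta$ in the YES case and at most $1+\eta$ in the NO case. Taking $\eta$ small proves Part 1.

**Part 2.** Fix a small $\eta$. By adding isolated vertices, we may assume that $N$ is large in terms of $\eta$ and the kernel.

*Step 1: the measure.* Let $d=2N^2$, and arrange the standard basis in pairs $e_j',e_j''$ indexed by $j\in[N]^2$. Put $u_j=(e_j'-e_j'')/\sqrt2$. For every $z\in\{\pm1\}^N$, each standard group contains an element $g_z$ with
$$g_zu_{(i,a)}=z_iu_{(i,a)}.$$
Indeed, when $z_i=-1$, we swap the two coordinates of the pair for $P_d$, and negate both for the other groups.

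Choose a uniform edge $e$ and independent uniform $a_i\in[N]$, and form $J=\{(i,a_i):i\in e\}$. Let $w_J\le N^{-6}$ be the probability of obtaining $J$. With independent uniform signs $\xi_J$, define
$$h_J(x)=\prod_{j\in J}\langle u_j,x\rangle,\qquad f=\sum_J\xi_J\sqrt{w_J}\,h_J.$$
Let $\sigma$ be the uniform measure on the unit sphere. The function $f$ is a spherical harmonic of degree six, so $\int f\,d\sigma=0$. On the sphere, $f^2\le\sum_Jh_J^2\le1$. Thus $\mu=(1+f)\sigma$ is a probability measure.

Write $gf=f\circ g^{-1}$ and $c_d=1/(d(d+2)\cdots(d+10))$. Wick's formula for Gaussian moments gives
$$U(g)_{JJ'}:=c_d^{-1}\langle h_J,gh_{J'}\rangle_{L^2(\sigma)}=\operatorname{per}\big(\langle u_j,gu_{j'}\rangle\big)_{j\in J,\,j'\in J'}.$$
This permanent equals $\langle t_J,g^{\otimes6}t_{J'}\rangle$, where the $t_J$ are the normalized symmetrizations of $\bigotimes_{j\in J}u_j$. These tensors are orthonormal. Hence $\|U(g)\|_{\rm op}\le1$, and $g\mapsto U(g)$ is $6$-Lipschitz in operator norm.

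With $W=\mathrm{diag}(w_J)$, set
$$Q(g):=c_d^{-1}\langle f,gf\rangle=\xi^{\mathsf T}B(g)\xi,\qquad B(g)=W^{1/2}U(g)W^{1/2}.$$
Then $Q$ is $6$-Lipschitz, $Q(I)=1$, and $Q(g_z)=\Psi(z)$. In the YES case, it follows that $\min_GQ\le-1+\eta$.

*Step 2: the NO case, over all of $O(d)$.* Fix $g\in O(d)$, and let
$$\tau_i=\frac1N\sum_a\langle u_{(i,a)},gu_{(i,a)}\rangle\in[-1,1].$$
Expand the permanents in $\operatorname{tr}B(g)=\mathbb E_JU(g)_{JJ}$. The identity permutation contributes $\Psi(\tau)$. This is at least $-\eta$, since a multilinear function attains its minimum over the cube at a vertex.

Every other permutation contains a factor $\langle u_{(i,a_i)},gu_{(i',a_{i'})}\rangle$ with $i\ne i'$. Its second moment over the independent indices $a_i,a_{i'}$ is at most $1/N$, and the remaining factors are bounded by one. Consequently,
$$\operatorname{tr}B(g)\ge-\eta-720/\sqrt N\ge-2\eta.$$

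The Hanson–Wright inequality [17, Theorem 6.2.1] states that
$$\mathbb P\big(|\xi^{\mathsf T}B\xi-\operatorname{tr}B|>\eta\big)\le2\exp\Big(-c\min\big\{\eta^2/\|B\|_F^2,\ \eta/\|B\|_{\rm op}\big\}\Big).$$
Both $\|B(g)\|_{\rm op}$ and $\|B(g)\|_F^2$ are at most $N^{-6}$, so the right side is at most $2e^{-c\eta^2N^6}$. By a volume argument, $O(d)$ has an $\eta$-net in operator norm of size at most $(3/\eta)^{4N^4}$. A union bound and the Lipschitz property show that, with probability at least $0.99$,
$$Q(g)\ge-9\eta\qquad\text{for all }g\in O(d).$$

*Step 3: the kernel.* On the sphere, $K(x,y)=\kappa(\langle x,y\rangle)$ with $\kappa(t)=\int e^{-2u(1-t)}d\varrho(u)$. By the Funk–Hecke and Rodrigues formulas [18, Chapter 2], its integral operator on $L^2(\sigma)$ acts on harmonics of degree six as the scalar
$$\lambda=c_d\,\mathbb E[\kappa^{(6)}(T)],$$
where $T$ has density proportional to $(1-t^2)^{(d+9)/2}$ on $[-1,1]$. The six integrations by parts have no boundary terms, because $\kappa^{(j)}(t)=O((1-t)^{-j})$. The normalization can be checked on $\kappa(t)=t^6$, since $\int\langle x,y\rangle^6h_J(y)\,d\sigma(y)=720c_dh_J(x)$.

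The same growth bound, with the concentration of $T$ at zero, gives $\lambda/c_d\to\kappa^{(6)}(0)>0$ as $d\to\infty$. Therefore
$$\mathrm{MMD}(\mu,g\mu)^2=\lambda\|f-gf\|_{L^2(\sigma)}^2=s^2(1-Q(g)),$$
where $s=(\sqrt{2\kappa^{(6)}(0)}+o(1))\,c_d$. In particular, $1/s$ is polynomial in $d$. A rational constant built into the reduction gives $s$ within a factor $1\pm\eta$.

*Step 4: discretization.* Draw $n\ge(100/(\eta s))^2$ points from $\mu$ by rejection sampling, with $n$ polynomial in $d$. The expected squared MMD between $\mu$ and the empirical measure is at most $1/n$. So this MMD is at most $\eta s$ with probability at least $0.99$.

With polynomially many bits, the sampler can be simulated so that, with probability at least $0.99$, all outputs are rational points within $2^{-d}$ of the exact ones. The moment condition on $\varrho$ gives $\|K(\cdot,x)-K(\cdot,y)\|=O(\|x-y\|^a)$. The simulation therefore adds at most $\eta s$ to the MMD. Call the resulting measure $\hat\mu$.

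By (2), with probability at least $0.97$,
$$\text{YES: }\Delta^\star(\hat\mu)\ge s\big(\sqrt{2-\eta}-4\eta\big),\qquad\text{NO: }\Delta^\star(\hat\mu)\le s\big(\sqrt{1+9\eta}+4\eta\big).$$
For small $\eta$, a $(\sqrt2-\epsilon)$-approximation distinguishes the two cases with probability greater than $0.6$. By Lemma B.1, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

### B.2. Proof of Theorem 3

Since $G\subseteq\mathcal C_G$, we have $\Delta^\star\le\Gamma$. Every $A\in\mathcal C_G$ satisfies $A\Pi=\Pi A=\Pi$, so
$$c_A(x,y)=\|\Pi(x-y)\|^2+\|\tilde x\|^2+\|\tilde y\|^2-2\langle\tilde x,A\tilde y\rangle.\tag{7}$$
Since $c_{S(A)}=(1-\eta)c_A+\eta c_\Pi$, it follows that
$$c_{S(A)}(x,y)\ge(1-\eta)c_A(x,y)+\eta\big(\|\tilde x\|^2+\|\tilde y\|^2\big).\tag{8}$$

*Optimization.* Let $b^p=\sum_i\mu_i\|\tilde x_i\|^p$, and let $\Phi'$ be the maximum of $\Phi$ on $S(\mathcal C_G)\subseteq\mathcal C_G$. Equations (7) and (8) give
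$$\Phi'\ge\Phi(\Pi)\ge b^p,\qquad\Phi'\ge(1-\eta)^{p/2}\Gamma^p.$$
If $\gamma$ is an optimal coupling at $A\in S(\mathcal C_G)$, then
$$-p\sum_{i,j}\gamma_{ij}\,c_A(x_i,x_j)^{p/2-1}\,\tilde x_i\tilde x_j^{\mathsf T}$$
is a supergradient of $\Phi$ at $A$. Pairs with $\tilde x_i=\tilde x_j=0$ have constant cost and are omitted. By (8), its Frobenius norm is at most
$$\eta^{-1/2}\sum_{i,j}\gamma_{ij}\big(\|\tilde x_i\|^2+\|\tilde x_j\|^2\big)^{p/2}\le L:=2\eta^{-1/2}b^p.$$
Every feasible $A$ also satisfies $\|A-\Pi\|_F=\|A(I-\Pi)\|_F\le\sqrt d$.

Under these bounds, $T$ steps of projected supergradient ascent with step size $\sqrt d/(L\sqrt T)$ give an average iterate with error at most $L\sqrt{d/T}$ [19, Theorem 3.2]. For $T\ge4d\eta^{-3}$, the error is at most $\eta b^p\le\eta\Phi'$. Hence $\Phi(\hat A)\ge(1-\eta)^{1+p/2}\Gamma^p$, and
$$v\ge(1-\eta)^{1+1/p}\,\Gamma\ge(1-\eta)^2\,\Gamma\ge\Gamma/(1+\epsilon).$$

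Each step solves one transport problem and, after rescaling, one projection onto $\mathcal C_G$. The projection clips singular values, clips diagonal entries, or solves a convex quadratic program. All of these take polynomial time.

*Rounding.* If the constant in the hypothesis is large enough, then $d_{\rm eff}\ge27t$ and $C_0(t/d_{\rm eff})^{1/3}\le\eta$. By Proposition 2 and a union bound, with probability at least $1-1/n$,
$$|\langle\tilde x_i,(\hat g-S(\hat A))\tilde x_j\rangle|\le\eta\|\tilde x_i\|\|\tilde x_j\|\qquad\text{for all }i,j.$$
On this event, (7) and (8) yield
$$\|x_i-\hat gx_j\|^2\ge c_{S(\hat A)}(x_i,x_j)-2\eta\|\tilde x_i\|\|\tilde x_j\|\ge(1-\eta)\,c_{\hat A}(x_i,x_j).$$
Raising to the power $p/2$ and minimizing over couplings gives $W_p(\mu,\hat g\mu)\ge v$. The event has positive probability and $v$ is deterministic, so $v\le\Delta^\star$ holds unconditionally. ∎

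### B.3. Proof of Theorem 4

If $d\ge C\epsilon^{-3}\log n$, apply Theorem 3. Otherwise, put $r=n^{-1/(d-1)}<1$ and $b^p=\sum_i\mu_i\|x_i\|^p$. We first show that
$$\Delta^\star\ge rb/2.\tag{9}$$

Fix atoms $x$ and $y\ne0$. For Haar-distributed $g$, the vector $w=gy/\|y\|$ is uniform on the sphere. If $\|x-gy\|\le r\|y\|$, then $\langle x,w\rangle>0$ and $w$ is within distance $r$ of the line $\mathbb Rx$.

The squared distance from $w$ to a fixed line through the origin has density proportional to $u^{(d-3)/2}(1-u)^{-1/2}$. Substituting $u=r^2u'$ shows that it is at most $r^2$ with probability at most $r^{d-1}=1/n$. The sign condition halves this probability. So with probability at least $1/2$, the point $gy$ is farther than $r\|y\|$ from every atom. Summing over $y$ gives $\mathbb E\Delta(g)^p\ge r^pb^p/2$, which implies (9).

Next, coupling $gx$ with $hx$ gives $|\Delta(g)-\Delta(h)|\le b\|g-h\|_{\rm op}$. Let $\rho=\epsilon r/4$. By (9), every $g$ within distance $\rho$ of a maximizer satisfies
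$$\Delta(g)\ge(1-\epsilon/2)\Delta^\star\ge\Delta^\star/(1+\epsilon).$$
The group is covered by at most $(3/\rho)^{d^2}$ balls of radius $\rho$ centered in $G$. All such balls have the same Haar measure, which is therefore at least $(\rho/3)^{d^2}\ge(\epsilon/12)^{d^2}n^{-2d}$.

Thus the best of $\lceil(12/\epsilon)^{d^2}n^{2d}\log n\rceil$ Haar samples succeeds with probability at least $1-1/n$. Since $d<C\epsilon^{-3}\log n$, this number is $n^{O_\epsilon(\log n)}$. ∎

### B.4. Proof of Theorem 5

The rule $gK(\cdot,x)=K(\cdot,gx)$ defines a strongly continuous orthogonal representation on $\mathcal H$. The vector $v=\mu_{\mathcal H}-\mathbb E_g[g\mu_{\mathcal H}]$ is orthogonal to all fixed vectors, and
$$\Delta(g)=\|v-gv\|\le2\|v\|.$$
By the Peter–Weyl theorem, $v=\sum_ja_jv_j$, where the $v_j$ are unit vectors in mutually orthogonal, nontrivial, finite-dimensional real irreducible subrepresentations. Put $\delta_j(g)=\|v_j-gv_j\|$. Then $\Delta^2=\sum_ja_j^2\delta_j^2$, and Cauchy–Schwarz gives $\|v\|\Delta\ge\sum_ja_j^2\delta_j$. Hence
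$$\mathbb E\delta_j\ge\beta\ \text{ for all }j\quad\Longrightarrow\quad\Delta^\star\le(2/\beta)\,\mathbb E\Delta.\tag{10}$$

Consider a component of dimension $r$, and let $X=\langle v_j,gv_j\rangle$. There is no nonzero fixed vector, so $\mathbb EX=0$. The symmetric operator $\mathbb E[(gv_j)(gv_j)^{\mathsf T}]$ commutes with $G$ and has trace one. By irreducibility it equals $I/r$, so $\mathbb EX^2=1/r$.

Since $\delta_j^2=2-2X$, we have $\mathbb E\delta_j^2=2$ and $\mathbb E\delta_j^4=4(1+1/r)$. Hölder's inequality gives
$$(\mathbb E\delta_j)^2\ge\frac{(\mathbb E\delta_j^2)^3}{\mathbb E\delta_j^4}=\frac{2r}{r+1}.$$
Together with (10), this proves the second assertion.

Now let $G$ be connected. We claim that $\mathbb E\delta_j\ge4/\pi$. For $r\ge5$, this follows from $5/3>16/\pi^2$. The case $r=1$ cannot occur. For $r=2,3,4$, the image of $G$ is a closed, connected, irreducible subgroup of $SO(r)$, and it is transitive on the sphere:

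- For $r=2$, it is $SO(2)$.
- For $r=3,4$, it cannot be a torus, so its Lie algebra contains a copy of $\mathfrak{su}(2)$. For $r=3$, this forces $SO(3)$.
- For $r=4$, that copy is either a summand of $\mathfrak{so}(4)=\mathfrak{su}(2)\oplus\mathfrak{su}(2)$ or the graph of an isomorphism between the summands. A summand generates left or right multiplication by unit quaternions, which is transitive. A graph is a maximal subalgebra whose group fixes a vector, so irreducibility forces $SO(4)$.

In these cases, $\mathbb E\delta_j$ is the mean chord length of $S^1$, $S^2$ or $S^3$. These lengths are $4/\pi$, $4/3$ and $64/(15\pi)$. The claim follows, and (10) gives the constant $\pi/2$.

For sharpness, let $SO(2)$ act on the unit circle, take a Gaussian kernel, and let $\mu$ have density $(1+\cos\phi)/(2\pi)$. For the rotation by $\theta$, the distance $\Delta$ is a positive multiple of $|\sin(\theta/2)|$. Its maximum is $\pi/2$ times its mean. ∎
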